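# The exact scaling threshold for the exterior-point method without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** The exterior-point method (EPM) of Griva and Polyak takes unit Newton steps with scaling parameter $k=\nu^{-1/2}$, where $\nu$ is a merit function. We drop strict complementarity and keep linear independence of the active gradients and the strong second-order sufficient condition. Among the rules $k=K(\nu)$ with $K(\nu)\to\infty$ and $K(\nu)=O(1/\nu)$, the EPM started with positive multipliers is locally stable and convergent on all such problems if and only if $K(\nu)=o(\nu^{-1/2})$. These rules converge sublinearly whenever strict complementarity fails, and we find the exact asymptotics. For the original rule we construct strongly convex problems on which the iterates tend to infinity from an arbitrarily large proportion of the starting points near the solution.

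**Keywords** Nonlinear rescaling · Exterior-point method · Strict complementarity · Local convergence · Lower bound

## 1 Introduction

The exterior-point method (EPM) of Griva and Polyak [6] treats inequality constraints by nonlinear rescaling [10] and equations by the augmented Lagrangian, as in [4]. Each iteration is one Newton step for a primal–dual system, and the scaling parameter is tied to a merit function $\nu$ by $k=\nu^{-1/2}$. The method has Q-order 1.5 under the standard second-order optimality conditions. The same order was obtained in [5], and a related method converges quadratically [11]. All these rates assume strict complementarity.

Other methods tolerate the loss of this assumption. Stabilized sequential quadratic programming [7] and the classical method of multipliers [2] keep their rates. Monteiro and Wright [9] proved that a broad class of interior-point methods loses superlinear convergence, although such methods can still converge linearly. Theirs is the closest lower bound that we know.

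We show that the EPM loses more. We assume linear independence of the active gradients and the strong second-order sufficient condition, and we start near the solution with positive multipliers. For the rules $k=\theta\nu^{-\tau}$, and for every transformation in the class used in [6], the behavior without strict complementarity is as follows. Here $s$ counts the steps.

| Rule | Behavior |
|---|---|
| $0<\tau<1/2$ | On every problem the error is asymptotic to a positive constant times $s^{-1/(1-2\tau)}$. |
| $\tau=1/2$, with $\theta$ below a bound that depends on the problem | Convergence is R-linear and not superlinear. |
| $1/2\le\tau\le1$, with $\theta$ fixed in advance | On some strongly convex problem the iterates tend to infinity from points arbitrarily close to the solution. |

More generally, consider the rules $k=K(\nu)$ with $K(\nu)\to\infty$ and $K(\nu)=O(1/\nu)$. Our main result is that $K(\nu)=o(\nu^{-1/2})$ is necessary and sufficient for stable local convergence on all problems satisfying our assumptions. None of these rules gives stable local convergence with a linear rate on all strongly convex quadratic programs in three variables.

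The convergence proof compares the degenerate multipliers with a Lotka–Volterra system. The link between such systems and proximal-like methods is known [1], and we use Volterra's classical Lyapunov function (see [3]). Upper bounds on objective values in terms of the sum of the parameters are also known for exact entropy-like proximal methods on convex problems [8]. Our estimates are two-sided, concern the iterates of the one-step Newton method, and do not require convexity.

Section 2 lists the assumptions and introduces local coordinates. Section 3 describes the EPM and estimates one step. In Sect. 4 we find the rate below the threshold. Section 5 contains the examples and the main theorem. We close with the limits of the results and some open questions.

## 2 The problem and the assumptions

Consider the problem
$$\min\{f(x):\ c_i(x)\ge0,\ i=1,\dots,p;\ \ g_j(x)=0,\ j=1,\dots,q\},\qquad x\in\mathbb R^n, \tag{$\mathcal P$}$$
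with Lagrangian $L(z)=f(x)-\lambda^Tc(x)-v^Tg(x)$, where $z=(x,\lambda,v)$. Let $z^*$ be a Karush–Kuhn–Tucker point. All functions are assumed to have Lipschitz continuous Hessians near $x^*$. We split the inequalities into strongly active, degenerate and passive ones:
$$I^+=\{i:\lambda_i^*>0\},\qquad J=\{i:\lambda_i^*=c_i(x^*)=0\},\qquad I^-=\{i:c_i(x^*)>0\}.$$
Strict complementarity means that $J=\emptyset$. We assume that
$$\nabla c_i(x^*),\ i\in I^+\cup J,\ \text{ and }\ \nabla g_j(x^*),\ j=1,\dots,q,\ \text{ are linearly independent}, \tag{1}$$
and that the strong second-order sufficient condition holds:
$$\xi^T\nabla^2_{xx}L(z^*)\xi>0\quad\text{for all }\xi\ne0\text{ with }\nabla c_{I^+}(x^*)\xi=0,\ \nabla g(x^*)\xi=0. \tag{2}$$
For $J=\emptyset$ these are the conditions of [6], except that [6] also asks for fewer than $n$ active constraints. Our examples can be made to meet that requirement by adding a free variable $x_0$ and a term $x_0^2/2$ to the objective.

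We write $\|\cdot\|$ for the $l_\infty$ norm and $\mathbf 1$ for the vector of ones. The relation $X\asymp Y$ means that $X=O(Y)$ and $Y=O(X)$. Put
$$e=\|z-z^*\|,\qquad \Omega_\varepsilon=\{z:e\le\varepsilon\},\qquad \Omega^+_\varepsilon=\{z\in\Omega_\varepsilon:\lambda>0\}.$$
The merit function of [6] is
$$\nu(z)=\max\Big\{\|\nabla_xL(z)\|,\ -\min_ic_i(x),\ \|g(x)\|,\ \sum_{i=1}^p|\lambda_i||c_i(x)|,\ -\min_i\lambda_i\Big\}. \tag{3}$$

It is convenient to separate the degenerate multipliers from the remaining residuals. Let
$$u=\lambda_J,\qquad r=r(z)=\big(\nabla_xL(z),\ c_{I^+}(x),\ g(x),\ \lambda_{I^-}\big),\qquad \Phi(z)=(r,u).$$

**Lemma 1** *Under (1) and (2) the Jacobian $\Phi'(z^*)$ is nonsingular. There are a matrix $Z$ and a symmetric positive definite matrix $P$ such that, near $z^*$, we have $e\asymp\|r\|+\|u\|$ and*
$$z-z^*=Zu+O(\|r\|+\|u\|^2),\qquad c_J(x)=Pu+O(\|r\|+\|u\|^2), \tag{4}$$
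$$\|r\|=O(\nu),\qquad e^2=O(\nu),\qquad \nu=O(e). \tag{5}$$

*Proof* All derivatives are taken at $z^*$, and $H=\nabla^2_{xx}L$. The equation $\Phi'(z^*)(\xi,\dot\lambda,\dot v)=(0,u)$ says that
$$H\xi=\nabla c^T\dot\lambda+\nabla g^T\dot v,\quad \nabla c_{I^+}\xi=0,\quad\nabla g\,\xi=0,\quad \dot\lambda_{I^-}=0,\quad\dot\lambda_J=u.$$
If $\xi$ and $\xi'$ come from solutions for $u$ and $u'$, then
$$\xi'^TH\xi=u^T\nabla c_J\,\xi'. \tag{6}$$
For $u=0$, (6) with $\xi'=\xi$ and (2) give $\xi=0$. Then (1) gives $\dot\lambda=0$ and $\dot v=0$. Hence $\Phi'(z^*)$ is nonsingular.

Define $Zu=(\xi,\dot\lambda,\dot v)$ and $Pu=\nabla c_J\,\xi$. By (6), $P$ is symmetric and $u^TPu=\xi^TH\xi$. This is positive for $u\neq0$, because then $\xi\ne0$ by (1). The expansion $\Phi(z)=\Phi'(z^*)(z-z^*)+O(e^2)$ now yields $e\asymp\|r\|+\|u\|$ and (4).

Near $z^*$ the numbers $\lambda_i$, $i\in I^+$, and $c_i(x)$, $i\in I^-$, are bounded away from zero. So (3) gives $\|r\|=O(\nu)$. Next,
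$$\nu\ge u^Tc_J(x)=u^TPu+O(\|u\|\|r\|+\|u\|^3),$$
whence $\|u\|^2=O(\nu)$ and $e^2=O(\nu)$. Finally, $\nu$ is locally Lipschitz and vanishes at $z^*$. □

## 3 Constraint transformations and the exterior-point step

Throughout, $\psi$ is a fixed member of the class $\Psi$ of [6]. Thus $\psi$ is twice continuously differentiable on an open interval containing $[0,\infty)$, with $\psi(0)=0$, $\psi'(0)=1$, $\psi'>0$ and $\psi''<0$. Moreover, for some $b>0$,
$$\psi'(t)\le b(1+t)^{-1},\qquad-\psi''(t)\le b(1+t)^{-2},\qquad t\ge0. \tag{7}$$
We put $a=-\psi''(0)$ and, for small $h$, $\omega(h)=\max_{|t|\le h}|\psi''(t)+a|$.

The EPM step with parameter $k>0$ is $\hat z=z+\Delta z$, where
$$\nabla^2_{xx}L(z)\Delta x-\nabla c(x)^T\Delta\lambda-\nabla g(x)^T\Delta v=-\nabla_xL(z), \tag{8}$$
$$\Delta\lambda_i=\lambda_i\big[\psi'(kc_i(x))-1+k\psi''(kc_i(x))\nabla c_i(x)\Delta x\big],\quad i=1,\dots,p, \tag{9}$$
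$$\Delta v=-k\big(g(x)+\nabla g(x)\Delta x\big). \tag{10}$$
This is system (26) of [6]. It makes sense for multipliers of either sign, and the last term of (3) accounts for negative ones. By the mean value theorem, (9) can be written as
$$\Delta\lambda_i=-k\lambda_i\big(a_ic_i(x)+\bar a_i\nabla c_i(x)\Delta x\big),\qquad \bar a_i=-\psi''(kc_i(x)), \tag{11}$$
where $|a_i-a|\le\omega(h)$ and $|\bar a_i-a|\le\omega(h)$ whenever $k|c_i(x)|\le h$.

A *rule* is a function $K:(0,\infty)\to(0,\infty)$. The EPM with rule $K$ takes $k_s=K(\nu_s)$ at the point $z^s$, where $\nu_s=\nu(z^s)$, and stops if $\nu_s=0$. We call $K$ *admissible* if
$$K(\nu)\to\infty\quad\text{and}\quad K(\nu)=O(1/\nu)\qquad\text{as }\nu\to0.$$
The *power rules* $K(\nu)=\theta\nu^{-\tau}$, with $\theta>0$ and $0<\tau\le1$, are admissible. The rule of [6] has $\theta=1$ and $\tau=1/2$.

We say that the EPM is *locally convergent* at $z^*$ if for each $\varepsilon>0$ there is $\varepsilon'>0$ such that every sequence started in $\Omega^+_{\varepsilon'}$ is well defined, stays in $\Omega_\varepsilon$ and converges to $z^*$. Stability is thus part of the definition.

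**Lemma 2** *Assume (1) and (2). There are $h_0,C_1>0$ and a function $\phi(h)\ge h$, with $\phi(h)\to0$ as $h\to0$, such that the following holds. If $h\le h_0$, $1/k\le h$ and $ke\le h$, then (8)–(10) has a unique solution, and*
$$\|\Delta z\|\le C_1(\|r\|+k\|u\|^2), \tag{12}$$
$$\|\hat r\|\le\phi(h)\|r\|+C_1\|u\|^2, \tag{13}$$
$$\hat u_i=u_i\big(1-k[a(Pu)_i+\eta_i]\big),\qquad|\eta_i|\le C_1\|r\|+\phi(h)\|u\|,\qquad i\in J. \tag{14}$$

*Proof* Note that $e\le h^2$ and that $kc_i(x)=O(h)$ for $i\in I^+\cup J$. We keep (8) and write the other equations as
$$\begin{aligned}
\nabla c_i\Delta x+\frac{\Delta\lambda_i}{k\lambda_i\bar a_i}&=-\frac{a_i}{\bar a_i}c_i,&&i\in I^+,\\
\nabla g\,\Delta x+\frac{\Delta v}{k}&=-g,\\
\Delta\lambda_i+k\lambda_i\bar a_i\nabla c_i\Delta x&=(\psi'(kc_i)-1)\lambda_i,&&i\in I^-,\\
\Delta u_i+ku_i\bar a_i\nabla c_i\Delta x&=-ku_ia_ic_i,&&i\in J.
\end{aligned}$$
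For $i\in I^-$, (7) shows that $\psi'(kc_i)$ and $k\bar a_i$ are $O(1/k)$. Hence the matrix of the system is $\Phi'(z^*)+O(h)$. The right-hand side is $O(\|r\|+k\|u\|e)=O(\|r\|+k\|u\|^2)$. This proves unique solvability and (12). In particular $\|\Delta z\|=O(e)=O(h/k)$.

Taylor's formula and the same equations give
$$\begin{aligned}
\nabla_xL(\hat z)&=O(\|\Delta z\|^2),\\
c_i(\hat x)&=\Big(1-\frac{a_i}{\bar a_i}\Big)c_i(x)-\frac{\Delta\lambda_i}{k\lambda_i\bar a_i}+O(\|\Delta z\|^2),&&i\in I^+,\\
g(\hat x)&=-\Delta v/k+O(\|\Delta z\|^2),\\
\hat\lambda_i&=O(|\lambda_i|/k),&&i\in I^-.
\end{aligned} \tag{15}$$
Both $\|\Delta z\|/k$ and $\|\Delta z\|^2$ are $O(h\|r\|+\|u\|^2)$. So (13) holds with $\phi(h)=C(h+\omega(Ch))$ for a large constant $C$. Substituting (4) and (12) into (11) gives (14), after enlarging the constants. □

Suppose that $J=\emptyset$ and that $\psi''$ is Lipschitz near zero. Then $\nu\asymp e\asymp\|r\|$ and $\phi(h)=O(h)$. For a power rule with $\tau\le1/2$, (13) becomes $\hat e=O(e^{1+\tau})$, which for $\tau=1/2$ is the estimate of [6]. If $J\ne\emptyset$, the behavior is governed by (14) instead.

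## 4 Convergence below the threshold

For $J\ne\emptyset$, let $w^*$ minimize $\frac a2w^TPw-\mathbf 1^Tw$ over $w\ge0$. Then
$$aPw^*\ge\mathbf 1,\qquad a\,w_i^*(Pw^*)_i=w_i^*,\quad i\in J. \tag{16}$$
In particular $w^*\ne0$. Put $\zeta=(\zeta^x,\zeta^\lambda,\zeta^v)=Zw^*$, so that $\zeta^\lambda_J=w^*$ and $\zeta^\lambda_{I^-}=0$, and let
$$\kappa=\max\Big\{\|\zeta^v\|,\ \ \frac1a\sum_{i=1}^p|\zeta_i^\lambda|,\ \ \max_{i\in I^+}\frac{-\zeta_i^\lambda}{a\lambda_i^*}\Big\}>0.$$
In the next theorem the parameters need not come from a rule. We write $\sigma_s=k_0+\dots+k_{s-1}$.

**Theorem 1** *Assume (1) and (2). There are $\bar k,\theta_0,\varepsilon_0,C>0$, depending only on the problem and on $\psi$, with the following properties. Let $z^0\in\Omega^+_{\varepsilon_0}$, and let the parameter of each step satisfy*
$$\bar k\le k_s\le\theta_0\nu_s^{-1/2}. \tag{17}$$

(a) *The sequence is well defined and $e_s\le C(e_0^{-1}+\sigma_s)^{-1}$.*

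(b) *If $J\ne\emptyset$, then $e_s\asymp\sigma_s^{-1}$ and $\nu_s\asymp\sigma_s^{-2}$ for all large $s$.*

(c) *If $J\neq\emptyset$, $k_s\to\infty$ and $k_s^2\nu_s\to0$, then*
$$\sigma_s(z^s-z^*)\to\zeta,\qquad\sigma_s^2\nu_s\to\kappa,\qquad\sigma_{s+1}/\sigma_s\to1.$$

*Proof* Let $h$ be small. It will be subject to finitely many restrictions, and the constants in the estimates below do not depend on it. Put $\bar k=1/h$. By (5), we can choose $\theta_0$ so that (17) implies $k_se_s\le h$ near $z^*$. Then Lemma 2 applies. We write $\phi=\phi(h)$.

(a) Suppose that $u>0$, and put $m=\mathbf 1^Tu$. By (14), $\hat u_i/u_i=1+O(h)\in[1/2,2]$, so $\hat u>0$. Choose $\mu>0$ with $au^TPu\ge3\mu(\mathbf 1^Tu)^2$ for all $u$. (If $J=\emptyset$, take $m=0$ and $\mu=1$.) For $\phi\le\mu$, summing (14) gives
$$\hat m\le m-km(2\mu m-C_1\|r\|).$$

Let $V=\max\{m,\,4C_1\|r\|/\mu\}$, so that $V\asymp e$. If $C_1\|r\|\le\mu m$, then $\hat m\le m-\mu km^2$. Otherwise $\hat m\le2m\le V/2$. For small $h$, (13) gives $4C_1\|\hat r\|/\mu\le V/2$. We also have $\mu kV\le1/2$, so $t-\mu kt^2$ is increasing on $[0,V]$. Therefore
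$$\hat V\le V-\mu kV^2. \tag{18}$$
For small $\varepsilon_0$, induction shows that all iterates stay in the neighborhood where these estimates hold. From (18) we get $1/V_s\ge1/V_0+\mu\sigma_s$, which proves (a).

(b) By (13) and $\hat m\ge m/2$, for $\phi\le1/8$ we have
$$\frac{\|\hat r\|}{\hat m^2}\le\frac12\,\frac{\|r\|}{m^2}+4C_1.$$
Hence, for all large $s$,
$$\|r^s\|\le9C_1m_s^2. \tag{19}$$
From then on $\eta_i=O(\phi m)$ in (14), and $1/m_{s+1}\le1/m_s+O(k_s)$. Since $\sigma_s\to\infty$, this and (a) give $e_s\asymp m_s\asymp1/\sigma_s$ for large $s$.

Put $w^s=\sigma_su^s$ and $\delta_s=k_s/\sigma_s$. The vectors $w^s$ are bounded, and $\delta_s=O(k_se_s)=O(h)$ for large $s$. Also $\sum\delta_s=\infty$, because $\sigma_{s+1}=(1+\delta_s)\sigma_s$ tends to infinity. Formula (14) becomes
$$w_i^{s+1}=w_i^s\Big(1+\delta_s\big[1-a(Pw^s)_i+O(\phi)\big]\Big).$$
Consider Volterra's function
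$$D(w)=\sum_{i\in J}\Big(w_i-w_i^*-w_i^*\ln\frac{w_i}{w_i^*}\Big),\qquad w>0,$$
where a term with $w_i^*=0$ is read as $w_i$. The optimality of $w^*$ gives $(w-w^*)^T(\mathbf 1-aPw^*)\le0$ for $w\ge0$. Thus, for some constants $C',\mu'>0$,
$$\begin{aligned}D(w^{s+1})-D(w^s)&=\delta_s\big[(w^s-w^*)^T(\mathbf 1-aPw^s)+O(\phi)\big]\\&\le\delta_s\big[C'\phi-\mu'\|w^s-w^*\|^2\big].\end{aligned}$$

Let $\rho=(2C'\phi/\mu')^{1/2}$. When $\|w^s-w^*\|>\rho$, the function $D$ decreases by at least $C'\phi\delta_s$. Since $D\ge0$ and $\sum\delta_s=\infty$, we have $\|w^s-w^*\|\le\rho$ infinitely often. At each such step $D(w^{s+1})=O(\rho)$, provided that $h$ is small. At all other steps $D$ decreases. Hence $D(w^s)=O(\rho)$ for all large $s$. The sublevel sets of $D$ shrink to $w^*$, so
$$\limsup_{s\to\infty}\|w^s-w^*\|\le\phi_1(h), \tag{20}$$
where $\phi_1$ does not depend on the sequence and $\phi_1(h)\to0$ as $h\to0$.

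For small $h$, (4), (16), (19) and (20) show that $c_J(x^s)>0$ for large $s$. The degenerate constraints then contribute to (3) only through $\sum_{i\in J}u_ic_i=O(m_s^2)$. All other positive contributions are $O(\|r^s\|)=O(m_s^2)$. Together with $e^2=O(\nu)$, this gives $\nu_s\asymp\sigma_s^{-2}$.

(c) Now, for every small $h>0$, the hypotheses of Lemma 2 hold for all large $s$. Hence $\delta_s\to0$, and the proof of (20) gives $w^s\to w^*$. By (4) and (19), $\sigma_s(z^s-z^*)\to\zeta$.

From (14) and (16) we obtain $\Delta u^s=-k_s\sigma_s^{-2}(w^*+o(1))$. Apply (4) at $z^s$ and at $z^{s+1}$. Since $k_s\to\infty$,
$$\Delta z^s=Z\Delta u^s+O(\sigma_s^{-2})=-k_s\sigma_s^{-2}(\zeta+o(1)).$$
In particular $\|\Delta z^s\|^2=o(\sigma_s^{-2})$. Now (15) and (19) give
$$\sigma_s^2\nabla_xL(z^s)\to0,\qquad\sigma_s^2\lambda^s_{I^-}\to0,\qquad\sigma_s^2g(x^s)\to\zeta^v,\qquad\sigma_s^2c_i(x^s)\to\frac{\zeta^\lambda_i}{a\lambda_i^*}\quad(i\in I^+).$$
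For $i\in J$ we have $\sigma_s^2\lambda_i^sc_i(x^s)\to w_i^*(Pw^*)_i=\zeta_i^\lambda/a$. Substituting these limits in (3) gives $\sigma_s^2\nu_s\to\kappa$. □

**Corollary 1** *Assume (1) and (2). The EPM is locally convergent for each of the rules below. The stated rates hold when $J\ne\emptyset$ and $z^0\in\Omega^+_\varepsilon$, with $\varepsilon$ small enough.*

(a) *If $K$ is admissible and $K(\nu)=o(\nu^{-1/2})$, then $e_{s+1}/e_s\to1$.*

(b) *If $K(\nu)=\theta\nu^{-\tau}$ with $0<\tau<1/2$, then*
$$z^s-z^*=\big((1-2\tau)\,\theta\,\kappa^{-\tau}s\big)^{-1/(1-2\tau)}\,(\zeta+o(1)).$$

(c) *If $K(\nu)=\theta\nu^{-1/2}$ with $\theta\le\theta_0$, then there are $0<\rho_1<\rho_2<1$ such that $\rho_1^s\le e_s\le\rho_2^s$ for large $s$.*

*Proof* Each rule satisfies (17) for small $\nu$. Since $\nu_s=O(e_s)=O(e_0)$, (17) holds at every step by induction. Theorem 1 gives local convergence and statement (a).

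In case (b), $\sigma_{s+1}-\sigma_s=\theta\kappa^{-\tau}\sigma_s^{2\tau}(1+o(1))$. Hence $\sigma_{s+1}^{1-2\tau}-\sigma_s^{1-2\tau}\to(1-2\tau)\theta\kappa^{-\tau}$, and the formula follows. In case (c), Theorem 1(b) gives $k_s\asymp\sigma_s$, so $\sigma_s$ lies between two increasing geometric progressions. □

## 5 Divergence at and above the threshold

Our examples have the form
$$\min\{\gamma F(x):x\ge0\},\qquad F(x)=\tfrac12x^TQx+\tfrac A4(x^TQx)^2+\beta\,\mathbf 1^Tx, \tag{$\mathcal Q$}$$
where $Q$ is symmetric positive definite, $\gamma>0$ and $A,\beta\ge0$. The objective is strongly convex, and the solution is $x^*=0$, $\lambda^*=\gamma\beta\mathbf 1$. Conditions (1) and (2) hold. Strict complementarity holds exactly when $\beta>0$.

Write $\lambda=\gamma y$ and $T(t,\hat t)=\psi'(t)+\psi''(t)(\hat t-t)$. In the variables $(x,y)$ the step does not involve $\gamma$:
$$\nabla^2F(x)\Delta x-\Delta y=y-\nabla F(x),\qquad\hat y_i=y_i\,T(kx_i,k\hat x_i). \tag{21}$$
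The merit function is
$$\nu=\max\Big\{\gamma\|\nabla F(x)-y\|,\ -\min_ix_i,\ \gamma\sum_i|y_ix_i|,\ -\gamma\min_iy_i\Big\}. \tag{22}$$
The equations (21) are invariant under the substitution
$$(x,y,\hat x,\hat y;\ k,A,\beta)\ \longmapsto\ (kx,ky,k\hat x,k\hat y;\ 1,A/k^2,k\beta). \tag{23}$$
For $k=1$, $A=\beta=0$ and $S=Q^{-1}$, the step from $(x,y)=(t,\ell)$ leads to the solution of
$$\hat t=S\hat\ell,\qquad\hat\ell_i=\ell_i\,T(t_i,\hat t_i). \tag{24}$$
This system is uniquely solvable for all $t,\ell>0$ and all positive semidefinite $S$. Indeed, its matrix for $\hat\ell$ is $I+BS$ with $B$ diagonal and positive.

We first show that one step can make the sum of the multipliers negative. We then show that this sum keeps decreasing.

**Lemma 3** *There are a symmetric positive definite $3\times3$ matrix $S_0$ and a vector $\ell>0$, with $t=S_0\ell>0$, such that the solution of (24) for $S=S_0$ has $\mathbf 1^T\hat\ell<0$.*

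*Proof* We choose the four vectors first and the matrix afterwards.

Let $t_1=1$, $\ell_1=2$ and $\hat\ell_1=-2$, and define $\hat t_1>1$ by $T(1,\hat t_1)=-1$. Let
$$t_2=\hat t_2=2\hat t_1+1,\qquad\ell_2=1/\psi'(t_2),\qquad\hat\ell_2=1.$$
Put $d_0=\sum_{i=1}^2(\hat\ell_it_i-\ell_i\hat t_i)$. For a large number $Y$, let $t_3=Y$, $\ell_3=1$ and
$$\hat t_3=\frac{d_0+Y\psi'(Y)-Y^2\psi''(Y)}{1-Y\psi''(Y)},\qquad\hat\ell_3=T(Y,\hat t_3).$$
Then $\hat\ell_i=\ell_iT(t_i,\hat t_i)$ for all $i$. The definition of $\hat t_3$ says that $\hat t_3-Y\hat\ell_3=d_0$, that is, $\ell^T\hat t=\hat\ell^Tt$.

By (7), $|\hat t_3|\le|d_0|+2b$, so $\hat\ell_3=(\hat t_3-d_0)/Y\to0$ as $Y\to\infty$. Consequently
$$\mathbf 1^T\hat\ell\to-1,\qquad\hat\ell^T\hat t\to1,\qquad\ell^T\hat t=O(1),\qquad\ell^Tt\to\infty.$$
Let $U=[\ell\ \ \hat\ell]$ and $W=[t\ \ \hat t]$. Fix $Y$ so large that $\mathbf 1^T\hat\ell<0$ and the symmetric $2\times2$ matrix $G=U^TW$ is positive definite.

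This is the known condition for multiple secant equations to have a positive definite solution [12]. Explicitly, let $\Pi$ be the orthogonal projector onto $\ker U^T$, and put $S_0=WG^{-1}W^T+\Pi$. Then $S_0U=W$. If $\xi^TS_0\xi=0$, then $\Pi\xi=0$ and $W^T\xi=0$. So $\xi=U\xi'$ with $G\xi'=0$, and $\xi=0$. Hence $S_0$ is positive definite. □

Let $\chi(x)=1+Ax^TQx$, so that $\nabla F(x)=\chi(x)Qx+\beta\mathbf 1$. For $\delta>0$ define
$$\mathcal E=\big\{(x,y):\ \mathbf 1^Ty<0,\ \ \beta\le\delta^2|\mathbf 1^Ty|,\ \ \|\chi(x)Qx-y\|\le\delta\|y\|\big\}.$$
Membership in $\mathcal E$ is preserved by (23).

**Lemma 4** *There are $\delta,h_1,\mu_1,C_2>0$, depending only on $Q$ and $\psi$, such that every $(x,y)\in\mathcal E$ satisfies $\|y\|\asymp\chi(x)\|x\|$ and*
$$\|x\|+A\|x\|^3\le C_2\,\nu/\gamma. \tag{25}$$
*If also $k\|x\|\le h_1$, then the step is well defined, $(\hat x,\hat y)\in\mathcal E$, and*
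$$\mathbf 1^T\hat y\le\mathbf 1^Ty-\mu_1k\|x\|\|y\|. \tag{26}$$

*Proof* The implied constants depend only on $Q$ and $\psi$. Take $\delta\le1/2$ small, and then $h_1\le\delta$ with $\omega(h_1)\le\delta$.

The last inequality in the definition of $\mathcal E$ gives $\|y\|\asymp\chi\|x\|$. The first gives $-\min_iy_i\ge\|y\|/n$. With (22) this proves (25). For small $\delta$ we also have
$$y^Tx\ge\chi\,x^TQx-n\delta\|x\|\|y\|\ge\mu_2\|x\|\|y\|, \tag{27}$$
where $\mu_2>0$ depends only on $Q$.

By (11), $\Delta y_i=-ky_i(a_ix_i+\bar a_i\Delta x_i)$. Eliminating $\Delta y$ from (21), we obtain
$$\big(\nabla^2F(x)+k\,\mathrm{diag}(y_i\bar a_i)\big)\Delta x=y-\nabla F(x)-k(y_ia_ix_i)_{i=1}^n=O(\delta\|y\|).$$
Here $\nabla^2F(x)\succeq\chi Q$, while the diagonal term is $O(k\|y\|)=O(\delta\chi)$. So the matrix is positive definite for small $\delta$, and $\Delta x=O(\delta\|x\|)$. Therefore
$$\Delta y_i=-ky_i\big(ax_i+O(\delta\|x\|)\big).$$
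Summing and using (27) gives (26) for small $\delta$. In particular, the first two inequalities in the definition of $\mathcal E$ persist. We also get $\|\hat y\|\ge\|y\|/2$.

By (21), $\nabla F(\hat x)-\hat y$ is the Taylor remainder of $\nabla F$. It is therefore $O(A\|x\|\|\Delta x\|^2)=O(\delta^2\|y\|)$. Since $\beta=O(\delta^2\|y\|)$, we find that $\|\chi(\hat x)Q\hat x-\hat y\|=O(\delta^2\|\hat y\|)$. This is at most $\delta\|\hat y\|$ for small $\delta$. □

**Lemma 5** *Let $K$ be admissible, and let*
$$\gamma>\frac{C_2}{h_1}\,\limsup_{\nu\to0}\nu K(\nu). \tag{28}$$

(a) *If $A=\beta=0$, there is $\varepsilon_1>0$ such that every EPM sequence that enters $\mathcal E$ reaches a point outside $\Omega_{\varepsilon_1}$.*

(b) *If $K$ is a power rule with $1/2\le\tau\le1$, there is $A>0$ such that, for every $\beta\ge0$, each EPM sequence that enters $\mathcal E$ is well defined from then on and has $\|z^s\|\to\infty$.*

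*Proof* Choose $\bar\nu>0$ such that $K(\nu)\ge1$ and $C_2\nu K(\nu)/\gamma\le h_1$ for $\nu\le\bar\nu$. By (25), the condition $k\|x\|\le h_1$ holds at all points of $\mathcal E$ with $\nu\le\bar\nu$.

(a) Take $\varepsilon_1$ such that $\nu\le\bar\nu$ on $\Omega_{\varepsilon_1}$. Suppose that the sequence stays in $\Omega_{\varepsilon_1}$ after entering $\mathcal E$. Then it stays in $\mathcal E$, and $|\mathbf 1^Ty^s|$ increases. Hence $\|y^s\|$ and $\|x^s\|$ are bounded away from zero. By (26), $\mathbf 1^Ty^s\to-\infty$, a contradiction.

(b) At points of $\mathcal E$ with $\nu>\bar\nu$, (25) gives
$$k\|x\|\le\theta\,\bar\nu^{\,1/3-\tau}\Big(\frac{C_2}{\gamma A}\Big)^{1/3},$$
which is at most $h_1$ for large $A$. Then Lemma 4 applies on all of $\mathcal E$. Suppose that $z^s$ has a bounded subsequence. Along it $k_s$, $\|y^s\|$ and $\|x^s\|\asymp\|y^s\|/\chi(x^s)$ are bounded away from zero. Again (26) gives $\mathbf 1^Ty^s\to-\infty$, a contradiction. □

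**Theorem 2** *Let $K$ be admissible, with $\limsup_{\nu\to0}\nu^{1/2}K(\nu)>0$. There are a $3\times3$ matrix $Q$ and $\gamma>0$ for which the following statements hold. All the starting points mentioned have $x^0>0$ and $\lambda^0>0$.*

(a) *On the quadratic program $(\mathcal Q)$ with $A=\beta=0$, there are starting points arbitrarily close to $z^*$ from which the EPM leaves a fixed neighborhood of $z^*$.*

(b) *If $K$ is a power rule with $1/2\le\tau\le1$, there is $A>0$ such that, for $\beta=0$, the iterates tend to infinity from starting points arbitrarily close to $z^*$.*

(c) *In the setting of (b), with the same $A$, there is $C_3$ such that for every small $\beta>0$ the iterates tend to infinity from a point with $\|z^0-z^*\|\le C_3\beta$.*

*Proof* Take $S_0,\ell,t$ from Lemma 3, put $Q=S_0^{-1}$, and take the constants of Lemma 4. For $k=1$ and $A=\beta=0$, the step from $(t,\ell)$ ends at a point that satisfies the three inequalities defining $\mathcal E$ strictly. By continuity and (23), there is $d>0$ such that the step with parameter $k$ is well defined and ends in $\mathcal E$ whenever
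$$x=t/k,\qquad\|ky-\ell\|\le d,\qquad A/k^2\le d,\qquad k\beta\le d. \tag{29}$$
We take $d<\min_i\ell_i$, so that (29) implies $0<ky\le2\ell$.

Choose $\gamma$ with
$$\max\Big\{\frac2d,\frac{C_2}{h_1}\Big\}\limsup_{\nu\to0}\nu K(\nu)\ <\ \gamma\ <\ \frac{1}{2\ell^Tt}\limsup_{\nu\to0}\nu K(\nu)^2.$$
This is possible. The left side is finite and the right side is positive, and if the left side is positive, then the right side is infinite. In particular (28) holds. Let $A=0$ for (a), and take $A$ from Lemma 5(b) for (b) and (c).

There are arbitrarily small numbers $\nu$ such that $k=K(\nu)$ satisfies
$$k\nu/\gamma\le d/2,\qquad2\gamma\,\ell^Tt<\nu k^2. \tag{30}$$
For a power rule, all small $\nu$ do. Given such a $\nu$ and $\beta\le d/(4k)$, put
$$x^0=t/k,\qquad y^0=\nabla F(x^0)+(\nu/\gamma)\mathbf 1.$$
Then $\|ky^0-\ell\|\le O(A/k^2)+d/4+d/2$, so (29) holds for small $\nu$. By (22) and (30), the merit function at this point equals $\nu$. The EPM therefore uses the parameter $k$, and its first step ends in $\mathcal E$. Moreover $\|z^0-z^*\|=O(1/k)$.

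With $\beta=0$, Lemma 5 gives (a) and (b). For (c), choose $\nu$ so that $K(\nu)=d/(4\beta)$. □

The problems in (c) are strictly complementary, and only their linear term depends on $\beta$. So on this family the radius $\varepsilon_0$ in [6, Theorem 2] is at most a constant times the smallest active multiplier. This remains true if the conclusion of that theorem is weakened to boundedness of the iterates.

The starting points above were chosen specially. For the rule of [6], divergence can also be the typical outcome.

**Theorem 3** *Let $K(\nu)=\theta\nu^{-1/2}$ with $\theta>0$, and let $0<\alpha<1$. There is a problem $(\mathcal Q)$ with $\beta=0$, whose dimension depends on $\alpha$, with the following property. For every small $\varepsilon$, the iterates tend to infinity from all points of a subset of $\Omega^+_\varepsilon$ of volume at least $\alpha\operatorname{vol}\Omega^+_\varepsilon$.*

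*Proof* Take $S_0,\ell,t$ from Lemma 3 and put $\gamma=\theta^2/\ell^Tt$. Let $S$ be positive semidefinite, of any order, and let $w>0$. We call the pair $(S,w)$ *reversing* if $Sw>0$ and the solution of (24) at the point
$$\ell'=\frac{\theta w}{\sqrt{\gamma\,w^TSw}},\qquad t'=S\ell' \tag{31}$$
has $\mathbf 1^T\hat\ell<0$. This condition is relatively open in $(S,w)$ and is unaffected by positive scaling of $w$. The pair $(S_0,\ell)$ is reversing.

Divide $n=\sum_{i=1}^3\lceil N\ell_i\rceil$ coordinates into three groups of sizes $\lceil N\ell_i\rceil$. Let $E$ be the $3\times n$ matrix that sums the coordinates in each group. For $S=E^TS_0E$, the vectors $t'$ and $\hat t$ are constant on each group. Summing (24) over the groups shows that $(E^TS_0E,w)$ is reversing whenever $(S_0,Ew)$ is.

If $w$ is uniformly distributed on $(0,1]^n$, then $2Ew/N\to\ell$ in probability as $N\to\infty$. So for large $N$ there is a compact set $\mathcal W\subset(0,1]^n$, of volume greater than $\alpha$, such that $(E^TS_0E,w)$ is reversing for all $w\in\mathcal W$. By compactness, the same is true for $S=E^TS_0E+\rho I$ with a small $\rho>0$. Let $Q=S^{-1}$. Since $\nu K(\nu)\to0$, condition (28) holds, and we take $A$ from Lemma 5(b).

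Choose a compact set of pairs $(\xi,w)\in[-1,1]^n\times\mathcal W$, of volume greater than $2^n\alpha$, on which $\gamma Q\xi\ne w$. Start the EPM from $x^0=\varepsilon\xi$, $\lambda^0=\varepsilon w$. The following estimates are uniform on this set as $\varepsilon\to0$.

We have $\nu_0\asymp\varepsilon$, so $k_0\asymp\varepsilon^{-1/2}$. Lemma 2 gives $\Delta x=O(\varepsilon)$ and $y^1=(\varepsilon/\gamma)(w+o(1))$. The Taylor remainder $\nabla F(x^1)-y^1$ is $O(\varepsilon^3)$, and hence $x^1=(\varepsilon/\gamma)(Sw+o(1))$. Both $x^1$ and $y^1$ are positive, so (22) gives
$$\nu_1=(\varepsilon^2/\gamma)\,(w^TSw+o(1)).$$
Therefore $(k_1x^1,k_1y^1)$ tends to the point $(t',\ell')$ of (31), and $A/k_1^2\to0$. Since $(S,w)$ is reversing, (23) and continuity show that $(x^2,y^2)\in\mathcal E$ for small $\varepsilon$. Lemma 5(b) completes the proof. □

Combining the results of this section and the previous one gives the main theorem.

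**Theorem 4** *For every $\psi\in\Psi$ and every admissible rule $K$, the following statements are equivalent.*

(a) *The EPM is locally convergent for every problem $(\mathcal P)$ that satisfies (1) and (2).*

(b) *The EPM is locally convergent for every problem of minimizing a strongly convex quadratic function over $\mathbb R^3_+$.*

(c) *$K(\nu)=o(\nu^{-1/2})$ as $\nu\to0$.*

*When they hold, $e_{s+1}/e_s\to1$ for every problem that satisfies (1) and (2) with $J\ne\emptyset$, and for every starting point with $\lambda^0>0$ close enough to $z^*$. Hence no admissible rule is locally convergent with an R-linear rate on all the problems in (b).*

*Proof* Statement (b) is a special case of (a). Theorem 2(a) shows that (b) implies (c). Corollary 1(a) shows that (c) implies (a) and gives the limit of $e_{s+1}/e_s$. That limit implies $e_s^{1/s}\to1$, which excludes an R-linear rate. □

*Remark 1* Shortening the steps can keep the multipliers positive, but it cannot give a linear estimate that is uniform in the starting point. Take a power rule with $\tau<1$ and minimize $\frac13(x_1^2+x_1x_2+x_2^2)$ over $x\ge0$. The relation
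$$x=(2\lambda_1-\lambda_2,\ 2\lambda_2-\lambda_1),$$
which means $r=0$, is preserved by steps of any length along $\Delta z$. Start at such a point with $\lambda^0=\varepsilon(9,2)$.

While $\|\lambda-\lambda^0\|\le\varepsilon$ we have $x_2\le-2\varepsilon$, so $\nu\asymp\varepsilon$, and (12) gives $\Delta z=O(\varepsilon^{2-\tau})$. With any step lengths in $(0,1]$, at least a constant times $\varepsilon^{\tau-1}$ steps are therefore needed to reach $e\le\varepsilon$. For the rule of [6] this number has order $\varepsilon^{-1/2}$.

The bound is sharp for unit steps and the power rules of Corollary 1. Indeed, (18) and $\nu=O(V)$ show that $V^{\tau-1}$ increases by at least a fixed amount at each step.

*Remark 2* In Theorem 4(a), condition (2) cannot be replaced by positivity on the critical cone. The problem of minimizing $\frac12(x_1^2+x_2^2)+2x_1x_2$ over $x\ge0$ satisfies that weaker condition at $z^*=0$. Lemma 2 still applies, because its proof uses only the nonsingularity of $\Phi'(z^*)$ and the resulting expansions.

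Let $r=0$ and $0<\lambda_2\le\lambda_1/4$. Then $x_1\le-\lambda_1/6$ and $x_2\ge\lambda_1/2$, so $\nu\asymp e$. Take any admissible rule with $\nu K(\nu)\to0$. Near $z^*$, (14) gives $\hat\lambda_1\ge\lambda_1(1+ak\lambda_1/12)$ and $0<\hat\lambda_2\le\lambda_2$, and again $\hat r=0$. The iterates thus leave a fixed neighborhood of $z^*$ while the multipliers stay positive.

## 6 Concluding remarks

The threshold comes from the merit function. Under strict complementarity $\nu$ is comparable with the error $e$, so the rule $k=\nu^{-1/2}$ makes $ke$ small. Without it, $\nu$ can be as small as $e^2$, and the same rule makes $ke$ of order one. If $ke\to0$, the degenerate multipliers change by factors that tend to one, and convergence is sublinear. If $ke$ is not small, the linearized update (9) can reverse their signs. The admissible size of $ke$ can be enforced through $\theta$, but Theorem 2 shows that no single $\theta$ serves all problems.

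The divergence results concern the unit-step method of [6]. They do not contradict the global convergence of the safeguarded method in [5]. Theorem 4 also does not cover rules that grow faster than $1/\nu$ or that use information other than the current value of $\nu$.

In view of Corollary 1(c), it is natural to ask whether $\theta$ can be adjusted during the run so that the EPM keeps the order 1.5 under strict complementarity and is asymptotically linear otherwise. We also leave open the case in which linear independence and strict complementarity fail together.
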